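# LOGARITHMIC UNCERTAINTY PRINCIPLES IN BANACH FUNCTION SPACES AND SIGNAL RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uncertainty principle of Goh and Goodman for operators on Banach spaces bounds an uncertainty product from below by a quantity that never exceeds one. We show that the product must tend to infinity as the errors tend to zero, when one operator is a multiplication, the other commutes with convolutions in a real variable, and the space is rearrangement invariant with a power-type condition on its fundamental function. In particular, let $G$ be a locally compact Abelian group with no compact open subgroup, $1\le p<\infty$ and $1/p+1/q=1$. If a unit vector $f\in L^p(G)$ is within $e^{-k}$ of both $gf$ and $H*f$, then for large $k$ the product $\|g\|_p\|H\|_q$ is at least $k^{1/\max(p,2)}$ divided by a power of $\log k$. On the real line the exponent $1/\max(p,2)$ is best possible for each such $p$. In this setting, stable recovery of a truncated noisy signal is possible however large the uncertainty product is.

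**Keywords.** Uncertainty principles, rearrangement-invariant spaces, convolution operators, signal recovery

## 1. Introduction

Donoho and Stark [6] proved that if $f\in L^2(\mathbb R)$ is $\eta$-concentrated on $T$ and $\hat f$ is $\epsilon$-concentrated on $W$, then $(|T||W|)^{1/2}\ge1-\epsilon-\eta$. Smith [15] extended this to $L^p(G)$, $1\le p\le2$, for a locally compact Abelian group $G$. Goh and Goodman [7, Theorem 2.1] derived both results from an inequality for operators $P,Q,R$ on Banach spaces, where $Q$ and $R$ agree on their common domain. If $\|x\|=1$, $\|x-y\|\le\delta$, $\|x-Py\|\le\epsilon$ and $\|x-Rx\|\le\eta$, then
$$AB(1+\delta)\ge1-\eta-\|R\|\epsilon,\tag{1.1}$$
where $A$ and $B$ are suitable bounds for $P$ and $Q$. In their principal application $P$ is convolution with $H\in L^q(G)$, the operators $Q,R$ are multiplication by $g\in L^p(G)$, and $AB=\|g\|_p\|H\|_q$. Related later results are in [2, 12, 17].

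Inequality (1.1) says nothing when $AB\ge1$. For arbitrary Banach spaces this is unavoidable: equality holds on $\mathbb C$ with $x=1$, $y=1+\delta$, $Py=1-\epsilon$ and $Q=R=1-\eta$. For the Fourier transform on $\mathbb R^d$ much more is true. A non-zero function and its transform cannot both be supported on sets of finite measure [1, 3]. Nazarov [13] for $d=1$, and Jaming [10] for all $d$, proved that
$$\|f\|_2\le Ce^{C|T||W|}\big(\|f\|_{L^2(T^c)}+\|\hat f\|_{L^2(W^c)}\big).\tag{1.2}$$
They also treated $f\in L^p$, $p<2$, with spectrum in a set of finite measure [10, Corollary 4.1]. These results do not cover the setting of [7] for $p<2$. There $q>2$, so $\hat H$ may be only a distribution, and $\|H\|_q$ does not control the measure of a set on which $\hat H$ is close to one.

In Corollary 2.1 we show, for $1\le p<\infty$ and every $G$ with no compact open subgroup, that
$$\delta+\epsilon+\eta\ge\exp\big(-C_pK^r(\log K)^{2r+1}\big),\qquad K=\|g\|_p\|H\|_q+3,\quad r=\max(p,2).$$
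No positive lower bound holds for the other groups, or for $p=\infty$. Theorem 2.2 shows that on $\mathbb R$ the power $K^r$ cannot be lowered. For $p<2$ the correct power is therefore $K^2$, and not the $K^p$ suggested by (1.2). We do not know whether the logarithmic factor is needed. For $G=\mathbb R^d$ and $p\ge2$ one can use (1.2) instead, and we claim no improvement in that case.

Corollary 2.1 follows from Theorem 2.1, which strengthens (1.1) for a class of rearrangement-invariant spaces and operators commuting with convolutions in one variable. Its main ingredient is a construction of many concentrated orthonormal convolutions of a single function, given in Section 3. Section 4 removes, in this setting, the condition $AB<1$ for stable signal recovery in [7].

Several ideas in Section 3 come from earlier work. Producing many concentrated functions by translating one is the method of Amrein and Berthier [1], and quantitative arguments with small translations appear in [13, 14]. Removing frequencies by differentiation, with control of the logarithmic derivative, is taken from Nazarov's proof of the Turán lemma [13]. Lemma 3.3 combines the Bernstein and Remez inequalities in the spirit of Kovrijkine [11], and our kernels are products of the type used by Ingham [9].

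## 2. Uncertainty principles

Let $(Y,\nu)$ be a non-trivial $\sigma$-finite measure space, and let $\mu$ be the product of Lebesgue measure and $\nu$ on $\Gamma=\mathbb R\times Y$. For an integrable function or finite measure $\kappa$ on $\mathbb R$, $\kappa*u$ denotes convolution in the first variable. We use the convention $\hat\kappa(\zeta)=\int e^{-i\zeta t}\,d\kappa(t)$.

Let $\mathcal X$ be a rearrangement-invariant Banach function space on $\Gamma$, with fundamental function $\varphi(s)=\|\chi_E\|_{\mathcal X}$, $\mu(E)=s$. We assume that for some $M\ge1$ and $2\le r<\infty$,
$$\varphi(\lambda s)\le M\lambda^{1/r}\varphi(s),\qquad 0<\lambda\le1,\ s>0.\tag{2.1}$$
This holds with $r=\max(p,2)$ for $L^p$, $1\le p<\infty$, and for the Lorentz spaces $L^{p,s}$, $1<p<\infty$, $1\le s\le\infty$.

We use the following standard facts [4, Chapters 1 and 2]. The function $\varphi$ is non-decreasing and $\varphi(s)/s$ is non-increasing. Minkowski's integral inequality holds in $\mathcal X$, so $\|\kappa*u\|_{\mathcal X}\le\|\kappa\|_1\|u\|_{\mathcal X}$. Finally,
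$$\int_E|u|\,d\mu\le\frac{\mu(E)}{\varphi(\mu(E))}\|u\|_{\mathcal X},\qquad \|u\|_{\mathcal X}\le\alpha\,\varphi(\beta/\alpha)\ \text{ if }\|u\|_\infty\le\alpha,\ \|u\|_1\le\beta.\tag{2.2}$$

The following proposition is proved in Section 3.

**Proposition 2.1.** *There is an absolute constant $C$ with the following property. Suppose $f\in L^2(\Gamma)$ vanishes outside a set $T$ with $\mu(T)=1$, and $\|f\|_1=1$. For each integer $N\ge C$ there are $\kappa_1,\dots,\kappa_N\in L^1(\mathbb R)$ and $\Omega\subset\Gamma$ such that the functions $u_i=\kappa_i*f$ are orthonormal in $L^2(\Gamma)$, and*
$$\|\kappa_i\|_1\le N^{CN},\qquad\mu(\Omega)\le C\log^2N,\qquad\int_{\Omega^c}|u_i|\,d\mu\le N^{-3}.$$

Our main result concerns the situation of [7, Theorem 2.1] in which the second space is $L^\infty(\Gamma)$ and $Q,R$ are multiplication by $g$.

**Theorem 2.1.** *Let $\mathcal X$ satisfy (2.1). Let $P:\mathcal X\to L^\infty(\Gamma)$ be linear, with $\|P\|\le A$ and*
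$$P(\kappa*u)=\kappa*Pu,\qquad\kappa\in L^1(\mathbb R),\ u\in\mathcal X.$$
*Take $g\in\mathcal X$ with $\|g\|_{\mathcal X}\le B$, and put $K=AB+3$. If $x,y,Py,gx\in\mathcal X$, $\|x\|_{\mathcal X}=1$ and*
$$\|x-y\|_{\mathcal X}\le\delta,\qquad\|x-Py\|_{\mathcal X}\le\epsilon,\qquad\|x-gx\|_{\mathcal X}\le\eta,$$
*then, with $C$ depending only on $M$ and $r$,*
$$\delta+\epsilon+\eta\ge\exp\big(-CK^r(\log K)^{2r+1}\big).\tag{2.3}$$

**Proof:** We may assume $\sigma=\delta+\epsilon+\eta\le1/10$. Let $T=\{|g|>1/2\}$. Then $\|\chi_T\|_{\mathcal X}\le2B$, so $\mu(T)<\infty$ by (2.1). Also $\|\chi_{T^c}x\|_{\mathcal X}\le2\eta$, so $\mu(T)>0$. After multiplying $\nu$, the norm, $x$ and $y$ by constants, we may assume that $\mu(T)=\varphi(1)=1$ and $\|P\|\le a$, where $a=2K$.

Put $z=Py$ and $f=\chi_Tz$. Then $\|z\|_\infty\le2a$, and $f$ is within $2\sigma$ of each of $x,y,z$ in $\mathcal X$. By (2.1) and (2.2),
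$$\tfrac12\le\|f\|_{\mathcal X}\le2aM(\|f\|_1/2a)^{1/r}.$$
Let $N=\lceil C_0K^r\log^{2r}K\rceil$, with $C_0=C_0(M,r)$ large. Then $\|f\|_1\ge1/N$. Proposition 2.1 therefore gives a set $\Omega$ and orthonormal functions $u_i=\kappa_i*f$ with $\|\kappa_i\|_1\le\Theta=N^{C'N}$, where $C'\ge1$ is absolute.

Add to $\Omega$ the set $T$ and all points at which some $|u_i|$ exceeds $1/N$. This adds measure at most $2$, so $V=\mu(\Omega)$ satisfies $1\le V\le C\log^2N$. Moreover
$$\|\chi_{\Omega^c}u_i\|_{\mathcal X}\le N^{-1},\qquad\int_{\Omega^c}|u_i|^2\,d\mu\le N^{-4}.\tag{2.4}$$

Suppose that $\sigma\le\Theta^{-3}$. The functions $y_i=\kappa_i*y$ and $z_i=\kappa_i*z=Py_i$ are within $2\Theta^{-2}$ of $u_i$ in $\mathcal X$, and $\|z_i-u_i\|_\infty\le2a\Theta$. From (2.2) and (2.4),
$$\int_\Omega|z_i-u_i|^2\,d\mu\le\frac{4aV}{\Theta}\le N^{-2},\qquad\|y_i-\chi_\Omega z_i\|_{\mathcal X}\le\frac2N.\tag{2.5}$$

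Choose a unit vector $(c_i)\in\mathbb C^N$ for which $Z=\sum c_iz_i$ has the largest possible norm $m=\|Z\|_\infty$. Testing on a countable dense set of unit vectors shows that $\sum|z_i|^2\le m^2$ almost everywhere. By (2.4) and (2.5),
$$m^2V\ge N/2,\qquad\|Z\|_{L^2(\Omega)}\le2,\qquad m\le a\Big\|\sum c_iy_i\Big\|_{\mathcal X}\le a\big(\|\chi_\Omega Z\|_{\mathcal X}+1\big).$$

We have $\varphi(s)\le s$ for $s\ge1$ and $\varphi(s)\le Ms^{1/r}$ for $s\le1$. Integrating over the level sets of $\chi_\Omega|Z|$, and splitting the integral at $t=2$, gives
$$\|\chi_\Omega Z\|_{\mathcal X}\le\int_0^m\varphi\big(\min(V,4t^{-2})\big)\,dt\le4\sqrt V+2Mm^{1-2/r}\log m.$$
Since $m\ge c\sqrt N/\log N$, it follows that
$$1\le a\big(5\sqrt V\,m^{-1}+2Mm^{-2/r}\log m\big)\le C''KN^{-1/r}\log^2N,$$
where $C''$ depends only on $M$ and $r$. This is false when $C_0$ is large enough. Hence $\sigma>\Theta^{-3}$, which gives (2.3). ■

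**Corollary 2.1.** *Let $G$ be a locally compact Abelian group with no compact open subgroup. Take $1\le p<\infty$, $1/p+1/q=1$, $g\in L^p(G)$ and $H\in L^q(G)$. Suppose $f,F\in L^p(G)$, $\|f\|_p=1$ and*
$$\|f-F\|_p\le\delta,\qquad\|f-H*F\|_p\le\epsilon,\qquad\|f-gf\|_p\le\eta.$$
*Then (2.3) holds with $K=\|g\|_p\|H\|_q+3$, $r=\max(p,2)$ and $C=C_p$. In particular, if $\delta+\epsilon+\eta\le e^{-k}$ and $k\ge k_p$, then*
$$\|g\|_p\|H\|_q\ge c_p\,k^{1/r}(\log k)^{-2-1/r}.\tag{2.6}$$

**Proof:** By the structure theorem [8, Theorem 24.30], $G\cong\mathbb R^n\times G_0$, where $G_0$ has a compact open subgroup. Hence $n\ge1$. Pass to an open $\sigma$-compact subgroup that contains $\mathbb R^n$ and outside which $f,F,g$ vanish almost everywhere. This subgroup has the form $\mathbb R\times Y$ with $\sigma$-finite Haar measure. Now apply Theorem 2.1 with $Pu=H*u$, $A=\|H\|_q$ and $B=\|g\|_p$. ■

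Both restrictions in the corollary are necessary. If $G$ has a compact open subgroup, normalized to have measure one, take $f=F=g=H$ to be its characteristic function. If $p=\infty$, take $f=F=g=1$ and $\int H=1$. In both cases $\delta=\epsilon=\eta=0$.

We next show that the power of $k$ in (2.6) is best possible.

**Theorem 2.2.** *Let $1\le p<\infty$, $1/p+1/q=1$ and $r=\max(p,2)$. For each $k\ge1$ there are $f\in L^p(\mathbb R)$ with $\|f\|_p=1$, a characteristic function $g$, and $H\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$ such that*
$$\|f-H*f\|_p+\|f-gf\|_p\le e^{-k},\qquad\|g\|_p\|H\|_q\le C_pk^{1/r}.$$

**Proof:** Constants may depend on $p$. It suffices to obtain relative errors at most $Ce^{-ck}$, since $k$ can then be replaced by a fixed multiple of itself.

Fix a smooth function $\rho_0$ with $0\le\rho_0\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\rho(\zeta)=\rho_0(\zeta/k)$. Let $\gamma_0(t)=e^{-kt^2}$, and define $\gamma_m$ by $\hat\gamma_m(\zeta)=e^{im\zeta^2/k}\hat\gamma_0(\zeta)$. Then
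$$|\gamma_m(t)|=(1+16m^2)^{-1/4}\exp\big(-kt^2/(1+16m^2)\big).$$
For fixed $m$, the restriction of $\gamma_m$ to $|t|>1$ has $L^p$-norm at most $Ce^{-ck}\|\gamma_0\|_p$. The same holds for the function with transform $(1-\rho)\hat\gamma_m$, because this transform and its second derivative are exponentially small in $L^1$.

For $p\ge2$, take $f=\gamma_0/\|\gamma_0\|_p$, $g=\chi_{[-1,1]}$ and $\hat H=\rho$. Then $\|H\|_q=Ck^{1/p}$, as required.

Now let $p<2$. Fix an integer $d\ge1$ with $d(q-2)>3$, and put $j=d+3$. Let $\beta(z)=(2z-1)/(2-z)$. For a large parameter $\lambda$, write $z_l=e^{i\lambda^{l+1}\zeta}$, $1\le l\le d$, and define
$$U=e^{i\zeta^2/k+i\lambda\zeta}\prod_{l=1}^d\beta(z_l),\qquad\Phi=\sum_{m\in\mathbb Z}\rho_0(me^{-k})U^m,$$
$$\hat f=\hat\gamma_0\,(1-U)^j\prod_{l=1}^d(2-z_l)^j,\qquad\hat H=\rho\,(1-\Phi).$$

For $m\in\mathbb Z$ and $n\in\mathbb Z^d$, put $t_{m,n}=m\lambda+\sum_l n_l\lambda^{l+1}$. The distance between any two of these points tends to infinity with $\lambda$. The function $f$ is a linear combination of the $\gamma_m(\cdot+t_{m,n})$ with $0\le m,n_l\le j$. Its coefficients do not depend on $k$ or $\lambda$, and the coefficient for $(m,n)=(0,0)$ is $2^{jd}$. Thus $\|f\|_p\ge\|\gamma_0\|_p$ for large $\lambda$. Let $g$ be the characteristic function of the union of the intervals of radius one about the corresponding points $-t_{m,n}$. Then $\|g\|_p\le C$ and $\|f-gf\|_p\le Ce^{-ck}\|f\|_p$.

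Define $h_m$ by $\hat h_m=\rho e^{im\zeta^2/k}$, and write $\beta(z)^m=\sum_sc_{m,s}z^s$ on $|z|=1$. The Cauchy–Schwarz inequality and Plancherel's theorem, applied with one derivative, give
$$\|h_m\|_1\le C(1+|m|k),\qquad\sum_s|c_{m,s}|\le C(1+|m|).$$
The coefficient of $U^m$ in $\Phi(1-U)^j$ is a $j$th difference of $\rho_0(me^{-k})$. It is at most $Ce^{-jk}$ in modulus and vanishes for $|m|>2e^k+j$. Hence $\rho\,\Phi(1-U)^j$ is the transform of a function with $L^1$-norm at most $Cke^{(d+2-j)k}=Cke^{-k}$. Since
$$(1-\hat H)\hat f=(1-\rho)\hat f+\rho\,\Phi\hat f,$$
we obtain $\|f-H*f\|_p\le Ce^{-ck}\|f\|_p$.

It remains to estimate
$$H=-\sum_{m\ne0}\rho_0(me^{-k})\sum_{n\in\mathbb Z^d}c_{m,n_1}\cdots c_{m,n_d}\,h_m(\cdot+t_{m,n}).\tag{2.7}$$
We use van der Corput's lemma [16, Chapter VIII]: if a real phase $\phi$ satisfies $|\phi^{(l)}|\ge\alpha$ on an interval, with $l\ge2$, then on that interval
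$$\Big|\int e^{i\phi}u\Big|\le C_l\,\alpha^{-1/l}\big(\|u\|_\infty+\|u'\|_1\big).$$
It gives $\|h_m\|_\infty\le C\sqrt k$ for $m\ne0$. Since also $\|h_m\|_2\le C\sqrt k$, we have $\|h_m\|_q\le C\sqrt k$.

The argument of $\beta(e^{it})$ has derivative $3/(5-4\cos t)$, so its second and third derivatives have no common zero. The same lemma gives $|c_{m,s}|\le C|m|^{-1/3}$. As $\sum_s|c_{m,s}|^2=1$, for $q<\infty$ we find
$$\sum_{m\ne0}\Big(\sum_s|c_{m,s}|^q\Big)^d\le C\sum_{m\ne0}|m|^{-d(q-2)/3}\le C.$$
So the coefficients in (2.7) have bounded $\ell^q$-norm, and this is clear also for $q=\infty$.

For fixed $k$ the series (2.7) converges absolutely in $L^1\cap L^\infty$, uniformly in $\lambda$. As $\lambda\to\infty$ its terms move apart, so $\|H\|_q$ tends to the $\ell^q$-norm of the sequence of their $L^q$-norms. Thus $\|H\|_q\le C\sqrt k$ for large $\lambda$. Normalizing $f$ completes the proof. ■

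## 3. Concentrated orthonormal convolutions

We prove Proposition 2.1 by repeatedly narrowing the spectrum of $f$. Each step worsens the concentration, but supplies a number of new concentrated functions proportional to the logarithm of the loss.

In this section $\|u\|$ is the norm in $L^1(\Gamma)$, $\|u\|_E=\int_E|u|\,d\mu$, and $E_\omega$ is the section of $E$ at $\omega\in Y$. Constants are absolute and $N$ is sufficiently large. Spectra, translations and $D=-i\,\partial/\partial t$ refer to the first variable. If $u$ has spectrum in $[-b,b]$, Bernstein's inequality gives $\|Du\|\le b\|u\|$.

Put
$$\ell=6e\sum_{l=1}^{2N^2}\frac1l\asymp\log N,\qquad v(t)=e^{\min(|t|/\ell,\,N^2)},\qquad\Psi(t)=\prod_{l=1}^{2N^2}\operatorname{sinc}\frac{2et}{\ell l},$$
where $\operatorname{sinc}t=(\sin t)/t$. Then $\Psi$ is the Fourier transform of an even probability measure on $[-1/3,1/3]$. With $m=\min(2N^2,\lfloor2|t|/\ell\rfloor)$, each of the first $m$ factors has modulus at most $1/e$. Hence $|\Psi|\le ev^{-2}$.

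Fix a Schwartz function $\psi_0$ such that $0\le\hat\psi_0\le1$, $\hat\psi_0=1$ on $[-4/3,4/3]$ and $\hat\psi_0=0$ outside $[-5/3,5/3]$. Let $\psi=\psi_0\Psi$ and $\psi_1=\psi_0'\Psi$. On $[-1,1]$ we have $\hat\psi=1$ and $\hat\psi_1(\zeta)=i\zeta$. Also $\hat\psi=0$ outside $[-2,2]$, $0<\psi(0)<2/3$, and
$$|\psi(t)|+|\psi_1(t)|\le C(1+|t|)^{-3}v(t)^{-2}.\tag{3.1}$$

Let $S_{\xi,h}$ be the operator with multiplier $\hat\psi(h(\zeta-\xi))$, and let
$$\Delta_{\xi,h}u=u-\sum_{l\in\mathbb Z}\psi(l)e^{i\xi lh}u(\cdot-lh).$$
Both are convolutions with measures of norm at most $C$. By Poisson summation, the multiplier of $\Delta_{\xi,h}$ vanishes for $|\zeta-\xi|\le1/h$.

**Lemma 3.1.** *There is an absolute constant $b_0\ge1$ such that for $u\in L^1(\Gamma)$,*
$$\|u-S_{\xi,h/b_0}u\|\le C\sup_{h/2\le s\le h}\|\Delta_{\xi,s}u\|.$$

**Proof:** We may take $\xi=0$ and $h=1$. The average of $\Delta_{0,s}u$ over $1/2\le s\le1$ is $(1-\psi(0))u-\kappa*u$. Here $\kappa$ is the sum over $l\ne0$ of $\psi(l)$ times the uniform probability density between $l/2$ and $l$. The variation of $\kappa$ is at most $C$, so (3.1) gives $\|\kappa-S_{0,2/b_0}\kappa\|_1\le C/b_0\le1/6$ for suitable $b_0$.

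The function $\tilde u=u-S_{0,1/b_0}u$ is annihilated by $S_{0,2/b_0}$, so $\|\kappa*\tilde u\|\le\|\tilde u\|/6$. Applying $I-S_{0,1/b_0}$ to the average, and using $1-\psi(0)>1/3$, gives the result. ■

From now on $b=32b_0$.

**Lemma 3.2.** *Let $u\in L^1(\Gamma)$ have spectrum in $[-b,b]$, and let $\mu(T)\le2$. There is a set $E$ with $\mu(E)\le N^{-2}$ and*
$$\|Du\|_{(T\cup E)^c}\le N^{13}\big(\|u\|_{T^c}+e^{-N^2}\|u\|\big).$$

**Proof:** Put $d=N^2$. For each $\omega$ and each interval $J=[l,l+1)$, $l\in\mathbb Z$, let $p$ be the Taylor polynomial of degree $d$ of $u(\cdot,\omega)$ at $l$. Then
$$\int_J\big(|u-p|+|u'-p'|\big)\le\frac2{d!}\int_J|D^{d+1}u|.$$
After summing over $J$ and integrating over $\omega$, these errors total at most $2b^{d+1}\|u\|/d!\le e^{-d}\|u\|$. So it suffices to arrange that
$$\int_{J\setminus(T\cup E)_\omega}|p'|\le N^{13}\int_{J\setminus T_\omega}|p|.$$

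Markov's inequality [5] states that $\sup_J|p'|\le2d^2\sup_J|p|$, and it implies $\sup_J|p|\le8d^2\int_J|p|$. If $|J\cap T_\omega|\le1/(16d^2)$, it follows that $\int_J|p'|\le32d^4\int_{J\setminus T_\omega}|p|$, which is enough.

Otherwise, put into $E_\omega$ the points of $J$ at which $|p'|>N^{13}|p|$. Each lies within $dN^{-13}$ of a zero of $p$. Their measure is therefore at most $2d^2N^{-13}\le32N^{-5}|J\cap T_\omega|$. Hence $\mu(E)\le64N^{-5}$. ■

Let $\ell_0=30m_0\ell$, where $m_0$ is an absolute positive integer chosen below. For $\mu(T)<\infty$, define $T^*$ by letting $T^*_\omega$ be the union of the bounded open intervals $J$ with
$$|J\cap T_\omega|>\max(1/2,\ |J|/\ell_0).\tag{3.2}$$
Intervals with rational endpoints suffice, so $T^*$ is measurable. Define the weight
$$w(t,\omega)=1/v\big(\operatorname{dist}(t,\mathbb R\setminus T^*_\omega)\big).$$
Then $w\le1$, $w=1$ outside $T^*$, and $w(t,\omega)\le v(s)w(t-s,\omega)$. Consequently
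$$\|w(\kappa*u)\|\le\|wu\|\int v\,d|\kappa|.\tag{3.3}$$
If $u$ has spectrum in $[-b,b]$, taking $\kappa(t)=b^2\psi_1(bt)$ gives
$$\|wDu\|\le C_1\|wu\|,\tag{3.4}$$
where $C_1$ does not depend on $m_0$.

**Lemma 3.3.** *For a suitable $m_0$, every $u\in L^1(\Gamma)$ with spectrum in $[-b,b]$ satisfies*
$$\|wu\|\le C\big(\|u\|_{T^c}+e^{-N^2}\|u\|\big).$$

**Proof:** Fix $\omega$ with $|T_\omega|<\infty$. Call a dyadic interval $J$ of length at least one *heavy* if $|J\cap T_\omega|>|J|/2$. Consider the family consisting of the unit dyadic intervals and the parents of the heavy intervals. Its maximal members partition $\mathbb R$, and none of them is heavy.

Let $J$ be a maximal member and put $m=m_0|J|$. The Remez inequality [5] states that $\sup_J|p|\le(4|J|/|E|)^{\deg p}\sup_E|p|$ for $E\subset J$. Together with Chebyshev's inequality, it gives $\int_J|p|\le16^m\int_{J\setminus T_\omega}|p|$ when $\deg p<m$. Apply this to the Taylor polynomial of $u$ of degree $m-1$ at the left endpoint of $J$, for which
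$$\int_J|u-p|\le\frac{|J|^m}{m!}\int_J|D^mu|\le\Big(\frac e{m_0}\Big)^m\int_J|D^mu|.$$
Since $\sup_Jw\le e^m\inf_Jw$, we obtain
$$\int_Jw|u|\le16^m\sup_Jw\int_{J\setminus T_\omega}|u|+2\Big(\frac{16e^2}{m_0}\Big)^m\int_Jw|D^mu|.\tag{3.5}$$

If $|J|=1$, then $16^m\sup_Jw\le16^{m_0}$. If $|J|\ge2$, then $|J\cap T_\omega|>|J|/4$, so the concentric open interval of length $\ell_0|J|/4$ satisfies (3.2). Points of $J$ are then at distance at least $\ell_0|J|/10=3m\ell$ from the complement of $T^*_\omega$. Thus either $16^m\sup_Jw\le1$, or $w=e^{-N^2}$ on $J$. In the latter case we use that identity in place of (3.5).

Summing over $J$, integrating over $\omega$ and using (3.4) gives
$$\|wu\|\le16^{m_0}\|u\|_{T^c}+e^{-N^2}\|u\|+2\sum_{m\ge1}\Big(\frac{16e^2C_1}{m_0}\Big)^m\|wu\|.$$
Choose $m_0$ so that the last term is at most $\|wu\|/2$. ■

**Proof of Proposition 2.1:** Put $\Lambda=N^{14}$. We construct integers $0=k_0<k_1<\cdots$, stopping when one of them is at least $6N$. Whenever $k_j<6N$, we put $\theta_j=\Lambda^{3k_j-20N}$ and construct a function $f_j$, a set $T_j$, a frequency $\xi_j$ and a scale $\tau_j$ such that:

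(a) $f_j$ is the convolution of $f$ with an $L^1$ function of norm at most $N^{k_j+1}$, and has spectrum in $\{|\zeta-\xi_j|\le2/\tau_j\}$;

(b) $\|S_{\xi_j,8\tau_j}f_j\|\ge N^{-k_j-1}$;

(c) $\|f_j\|_{T_j^c}\le\theta_j$ and $\mu(T_j)\le1+k_jN^{-2}$.

To start, take $T_0=T$, $\xi_0=0$ and $f_0=S_{0,\tau_0}f$ with $\tau_0$ sufficiently small.

Note that $\Lambda\theta_j\le N^{-28N}$, which is much smaller than the bound in (b). Also, all functions to which we apply Lemmas 3.2 and 3.3 have norm at most $N^{CN}$. The terms $e^{-N^2}\|u\|$ in those lemmas are therefore at most $\theta_j$.

Suppose (a)–(c) hold for $j$, and write $\theta=\theta_j$.

*Step 1: the next scale and frequency.* Call $h>0$ *admissible* if there is a $\xi$ such that $\|\Delta_{\xi,s}f_j\|\le\Lambda\theta$ for all $s\in[h/2,h]$. By (a), $\tau_j/2$ is admissible.

Large $h$ are not admissible. Indeed, take a strip $[-R,R]\times Y$ that carries almost all the norm of $f_j$. For $s>2R$, the terms of $\Delta_{\xi,s}f_j$ with $l\ne0$ are negligible on this strip, uniformly in $\xi$. Hence $\|\Delta_{\xi,s}f_j\|\ge\|f_j\|/4$, which exceeds $\Lambda\theta$ by (b).

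We can therefore choose an admissible $h\ge\tau_j/2$ such that $2h$ is not admissible. Put $\tau_{j+1}=8h$. With the $\xi$ belonging to $h$, let $\tilde f=S_{\xi,h/b_0}f_j$. By Lemma 3.1,
$$\|f_j-\tilde f\|\le C\Lambda\theta.\tag{3.6}$$
The multiplier of $S_{\xi,h/b_0}$ is supported in an interval $I$ of length $b/\tau_{j+1}$.

The function $S_{\xi_j,8\tau_j}\tilde f$ has norm at least $N^{-k_j-1}/2$. Its spectrum lies in $I'=I\cap\{|\zeta-\xi_j|\le1/(4\tau_j)\}$. Split it into at most $C$ pieces by a smooth partition of unity, whose multipliers have norm at most $C$ on $L^1$ and are supported in intervals of length $1/(8\tau_{j+1})$. Let $\xi_{j+1}$ be a point of $I'$ in the interval of a largest piece. The multiplier of $S_{\xi_{j+1},8\tau_{j+1}}$ equals one on that interval. Hence
$$\|S_{\xi_{j+1},8\tau_{j+1}}\tilde f\|\ge cN^{-k_j-1},\qquad|\xi_{j+1}-\xi_j|\le\frac1{4\tau_j},\qquad\tau_{j+1}\ge4\tau_j.\tag{3.7}$$

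In Steps 2 and 3 we modulate and dilate so that $\xi_{j+1}=0$ and $\tau_{j+1}=1$, rescaling $\nu$ so that all norms and measures are preserved. Then $h=1/8$ and $I\subset[-b,b]$.

*Step 2: new concentrated functions.* The function $f^\sharp=\tilde f-S_{0,1}\tilde f$ has spectrum in $\{1\le|\zeta|\le b\}$. Let $w$ be the weight belonging to $T_j$. By (c), (3.6), Lemma 3.3 and (3.3),
$$\|w\tilde f\|+\|wf^\sharp\|+\|wf_j\|\le C\Lambda\theta.\tag{3.8}$$

Let $e_i$ be the infimum of $\|p(D)f^\sharp\|$ over monic polynomials $p$ of degree $i$. If $|z|>2b$ and $u$ has spectrum in $[-b,b]$, then $\|(D-z)u\|\ge\|Du\|$. So the infimum is attained by a polynomial $p_i$ with all its zeros in $|z|\le2b$.

Let $n$ be the least $i\ge0$ with $e_i\le\Lambda^{i+2}\theta$, or let $n=6N$ if there is no such $i<6N$. Put $k_{j+1}=k_j+n+1$.

We construct a set $\Omega_j$ and a space $\mathcal V_j$ of dimension at least $(n+1)/3$. Each $u\in\mathcal V_j$ will be a convolution of $f_j$ with a measure, will have spectrum in $\{|\zeta|\ge1\}$, and will satisfy
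$$\|u\|_{\Omega_j^c}\le C\Lambda^{-1}\|u\|,\qquad u=\kappa*f\ \text{ with }\ \|\kappa\|_1\le N^{CN}\|u\|.\tag{3.9}$$

If $n\ge1$, take $\Omega_j=T_j^*$ and
$$\mathcal V_j=\operatorname{span}\{p_i(D)f^\sharp:\lfloor n/2\rfloor\le i<n\}.$$
For $u=\sum\alpha_ip_i(D)f^\sharp$, the definition of $e_{n-1}$ gives $|\alpha_{n-1}|e_{n-1}\le\|u\|$. So removing the last term at most doubles the norm. Repeating this gives $|\alpha_i|e_i\le2^{n-1-i}\|u\|\le2^i\|u\|$, and therefore
$$|\alpha_i|\le2^i\Lambda^{-i-2}\theta^{-1}\|u\|.$$
In particular $\dim\mathcal V_j=\lceil n/2\rceil\ge(n+1)/3$. By (3.4) and (3.8), $\|wp_i(D)f^\sharp\|\le C^{i+1}\Lambda\theta$. By Bernstein's inequality, $p_i(D)f^\sharp$ is the convolution of $f$ with a kernel of norm at most $C^{i+1}N^{6N}$. Summing over $i$ gives (3.9).

If $n=0$, we use the fact that $2h$ is not admissible. There is an $s\in[1/8,1/4]$ for which $u=\Delta_{0,s}f_j$ has norm greater than $\Lambda\theta$. Let $\mathcal V_j$ be the span of $u$, put $\ell_1=\lceil\ell\log\Lambda\rceil$, and take
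$$\Omega_j=T_j^*\cup\bigcup_{|l|\le\ell_1}(T_j+ls).$$
By (c), the identity term of $\Delta_{0,s}f_j$ and the terms with $|l|\le\ell_1$ contribute at most $C\theta$ to $\|u\|_{\Omega_j^c}$. By (3.1), (3.3) and (3.8), the remaining terms contribute at most
$$\sum_{|l|>\ell_1}|\psi(l)|v(l)\,\|wf_j\|\le\frac{C\Lambda\theta}{v(\ell_1)}\le C\theta.$$
Together with (a), this gives (3.9).

*Step 3: the next function.* If $k_{j+1}\ge6N$, we stop. Otherwise $e_n\le\Lambda^{n+2}\theta$. Let $\pi$ be the monic factor of $p_n$ containing exactly its zeros with $|z|>1/2$, and define
$$f_{j+1}=\pi(D)S_{0,1}\tilde f=\pi(D)\tilde f-\pi(D)f^\sharp.$$
Property (a) follows from Bernstein's inequality, since $C^{n+1}\le N^{n+1}$.

The inequality $\|u\|\le C\|(D-z)u\|$ holds in each of the following cases:

- $|z|\le1/2$ and $u$ has spectrum in $\{1\le|\zeta|\le b\}$;
- $1/2<|z|\le2b$ and $u$ has spectrum in $[-1/4,1/4]$.

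In both cases, $(\zeta-z)^{-1}$ times a fixed smooth cutoff is the transform of a function of bounded $L^1$-norm.

The second case, with (3.7), gives
$$\|S_{0,8}f_{j+1}\|=\|\pi(D)S_{0,8}\tilde f\|\ge cC^{-n}N^{-k_j-1},$$
which implies (b). The first case gives $\|\pi(D)f^\sharp\|\le C^ne_n\le\Lambda^{2n+2}\theta$.

By (c), (3.6) and (3.8), the norm of $\tilde f$ outside $T_j\cap T_j^*$ is at most $C\Lambda\theta$. Apply Lemma 3.2 once for each linear factor of $\pi$. Each application multiplies this bound by at most $\Lambda$ and adds a set of measure at most $N^{-2}$. We obtain
$$T_{j+1}=(T_j\cap T_j^*)\cup E_j,\qquad\mu(E_j)\le nN^{-2},\tag{3.10}$$
such that $\|\pi(D)\tilde f\|_{T_{j+1}^c}\le C\Lambda^{n+1}\theta$. Hence $\|f_{j+1}\|_{T_{j+1}^c}\le\Lambda^{3n+3}\theta=\theta_{j+1}$, and (c) holds. This completes the construction.

*Step 4: a common set.* Return to the original variable, and put $\Omega=\bigcup\Omega_j$ and $T_\infty=\bigcup T_j$. By (3.10),
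$$\mu(T_{j+1})\le\mu(T_j)-\mu(T_j\setminus T_j^*)+\mu(E_j),\qquad\sum_j\mu(E_j)\le6/N.$$
Hence $\mu(T_\infty)\le2$ and $\sum_j\mu(T_j\setminus T_j^*)\le2$. The translates of the sets $T_j\setminus T_j^*$ therefore contribute at most $2(2\ell_1+1)$ to $\mu(\Omega)$.

Every other point of $\Omega_j$ is within $\ell_1$ of $T_j^*$, in the units of stage $j$. By (3.2) it lies in an interval in which the section of $T_\infty$ has density at least $1/(\ell_0+4\ell_1)$. This condition does not depend on the units. The weak-type Hardy–Littlewood inequality on each section now gives
$$\mu(\Omega)\le C(\ell_0+\ell_1)\le C\log^2N.$$

*Step 5: orthogonality.* Elements of $\mathcal V_j$ have spectrum in $\{|\zeta-\xi_{j+1}|\ge1/\tau_{j+1}\}$. For $i\ge j+2$, elements of $\mathcal V_i$ are convolutions of $f_{j+2}$. By (a) and (3.7), their spectra lie in $\{|\zeta-\xi_{j+1}|\le3/(4\tau_{j+1})\}$. Hence $\mathcal V_i$ and $\mathcal V_j$ are orthogonal in $L^2(\Gamma)$.

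The dimensions of the $\mathcal V_j$ sum to at least $2N$. So the spaces with $j$ even, or those with $j$ odd, have total dimension at least $N$. Choose $u_1,\dots,u_N$ from orthonormal bases of these spaces. By (3.9),
$$\|u_i\|\le2\|u_i\|_\Omega\le2\mu(\Omega)^{1/2}\le C\log N.$$
Substituting this in (3.9) gives the required bounds. ■

## 4. Signal recovery

In [7, Theorem 3.1], a signal that is almost fixed by $P$ is recovered by a linear operator from a truncated noisy observation, provided that $AB<1$. In the setting of Theorem 2.1, stable recovery is possible for every value of $AB$. The recovery map below solves a convex feasibility problem, and we do not claim that it is linear.

**Theorem 4.1.** *Let $\mathcal X,P,g,K,C$ be as in Theorem 2.1, with $g$ bounded, and let $\epsilon,\eta\ge0$. There is a map $L:\mathcal X\to\mathcal X$ with the following property. If $x,Px\in\mathcal X$, $\|x-Px\|_{\mathcal X}\le\epsilon$, and*
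$$s=(x-gx)+n,\qquad\|n\|_{\mathcal X}\le\eta,$$
*then*
$$\|x-L(s)\|_{\mathcal X}\le2\exp\big(CK^r(\log K)^{2r+1}\big)(\epsilon+\eta).\tag{4.1}$$

**Proof:** Let $L(s)$ be any $x'\in\mathcal X$ such that $Px'\in\mathcal X$, $\|x'-Px'\|_{\mathcal X}\le\epsilon$ and $\|x'-gx'-s\|_{\mathcal X}\le\eta$. Put $L(s)=0$ if there is none. For $s$ as in the statement, such an element exists because $x$ is one.

The difference $u=x-L(s)$ satisfies $\|u-Pu\|_{\mathcal X}\le2\epsilon$ and $\|u-gu\|_{\mathcal X}\le2\eta$. If $u\ne0$, apply Theorem 2.1 with both vectors equal to $u/\|u\|_{\mathcal X}$ and $\delta=0$. ■

On $L^p(\mathbb R)$, no recovery method can lower the power $K^r$ in (4.1). Take $f,g,H$ from Theorem 2.2 and $\epsilon=\eta=e^{-k}$. Both $f$ and $-f$ can produce the observation $s=0$, so every method makes an error of at least one on one of them. Since $K^r\le C_pk$, the factor multiplying $\epsilon+\eta$ must be at least $\frac12\exp(c_pK^r)$.
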